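# An Exact $2^{O(d\log^2 d)}$-Time Algorithm for $d$-Dimensional Knapsack with Small Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *$d$-dimensional knapsack problem*, each of $n$ items has a profit and a size vector in $\mathbb{Z}^d$, and we seek the most profitable set of items with a prescribed total size. Let $\Delta$ bound the absolute values of the entries of the size vectors. To our knowledge, the best known dependence on $d$ for polynomial-time algorithms in the remaining parameters has been $2^{O(d^2)}$, even for $\Delta=1$. We give a deterministic exact algorithm with running time $s^{O(s)}$ times a polynomial in the input length, where $s=d\log(4d\Delta)$. The profits and the target are arbitrary integers. For $\Delta\le d^{O(1)}$ the dependence on $d$ is $2^{O(d\log^2 d)}$. Under the Exponential Time Hypothesis, this exponent is within a factor $O(\log d)$ of optimal.

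The same bound holds for integer linear programs with $d$ constraints, entries at most $\Delta$ in absolute value, and arbitrary finite bounds on the variables. This answers a question of Rohwedder and Węgrzycki, who asked whether $2^{O(d^{2-\epsilon})}$ is attainable for $0/1$ programs. It also gives $2^{O(d\log^2 d)}$-time algorithms for binary closest string, set multi-cover, set multi-packing and discrepancy minimization.

## 1 Introduction

This paper concerns the exact solution of the following problem.

*$d$-Dimensional Knapsack:*

INSTANCE: A target $b\in\mathbb{Z}^d$ and $n$ items. Item $j$ has a profit $p_j\in\mathbb{Z}$ and a size $a_j\in\{-\Delta,\dots,\Delta\}^d$, where $\Delta\ge1$. We write $A$ for the matrix with columns $a_j$.

OBJECTIVE: Find $x\in\{0,1\}^n$ with $Ax=b$ that maximizes $p\cdot x$, or report that there is none.

Allowing inequalities and multiplicities gives the general integer program with few constraints.

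*Bounded Integer Programming:*

INSTANCE: $A$, $b$ and $p$ as above, and bounds $l,u\in\mathbb{Z}^n$.

OBJECTIVE: Find $x\in\mathbb{Z}^n$ with $l\le x\le u$ that maximizes $p\cdot x$ subject to the $d$ constraints given by $A$ and $b$. Each constraint may be an equation or an inequality.

Numbers are encoded in binary, and $|I|$ denotes the length of the input.

Our starting point is the approximation scheme of Chekuri and Khanna [3] for the multiple knapsack problem. They reduce an instance to one with $d=O(\log n)$ distinct sizes. A dynamic program with one counter per size then packs it exactly in time $n^{O(\log n)}$. They ask whether exact packing can be done in polynomial time in this range, for bins of nearly equal capacity that hold few items each.

Behind that question lies a more general one: what does it cost to meet logarithmically many counting constraints exactly? If every item may be reused without limit, the cost is $(d\Delta)^{O(d)}$ [10, 12]. If each item is available once, the known bounds have $d^2$ in the exponent, and for $d=\log n$ they do no better than the plain dynamic program. Eisenbrand and Weismantel [10] raised the question of whether this gap is necessary. Rohwedder and Węgrzycki [19] showed that several natural problems have $2^{O(d^{2-\epsilon})}\,\mathrm{poly}(n)$-time algorithms if and only if $0/1$ programs do, and left open whether such algorithms exist.

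**Results** We solve both problems deterministically in time
$$s^{O(s)}\,|I|^{O(1)},\qquad s=d\log(4d\Delta)$$
(Theorems 1 and 2). For $\Delta\le d^{O(1)}$ this is $2^{O(d\log^2 d)}|I|^{O(1)}$. A bound of $2^{o(d\log d)}|I|^{O(1)}$ would contradict the Exponential Time Hypothesis, already for $\Delta=1$ [15]. When $d=O(\log |I|)$ and $\Delta$ is polylogarithmic, the running time falls from $|I|^{O(\log|I|)}$ to $|I|^{O((\log\log|I|)^2)}$.

Section 3 applies the result to the problems of [19], and to multiple knapsack with bundled items when there are few sizes and few capacities. The particular question of Chekuri and Khanna, which asks for polynomial time and allows many distinct capacities, remains open.

The proof has two main ideas. The first is a dichotomy. After guessing a residue-like *label* of an optimal solution, we can average fractional solutions that have nearly the same label. Either the average rounds to better integral solutions, or we find a set of items on which the optimum is known up to a few exceptions. We *freeze* those items and continue. Each freeze removes at least one of $O(s)$ additive dimensions, so guessing a new label after every freeze would cost $2^{\tilde O(d^2)}$ again.

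The second idea makes the guesses telescope. We only need the label up to an error that the remaining items can absorb. A change of label is therefore paid for either by dimensions that disappear or by a drop in the number of absorbable errors. Over the whole run, these two sources supply $O(s\log s)$ bits.

**Related work** Papadimitriou [17] gave a pseudo-polynomial algorithm for a fixed number of constraints. Eisenbrand and Weismantel [10] obtained $n\cdot(d\Delta)^{O(d^2)}$ for bounded variables. Rohwedder and Węgrzycki [19] gave an algorithm with dependence $(n')^{O(d)}$ for $0/1$ programs with $n'$ distinct columns. This is $2^{O(d^2)}$ in the worst case, so the difficulty lies in having exponentially many distinct columns.

Chen, Mao and Zhang [4, 5, 6] recently removed the quadratic exponent of $\Delta$. They test feasibility with $O_{d,\epsilon}(n\Delta^d+\Delta^{d+\epsilon})$ operations and optimize in almost $\Delta^{2d}$ time. These bounds treat $d$ as a constant, and as far as we know they do not give $2^{o(d^2)}$ for fixed $\Delta$. For fixed $d$ and large $\Delta$, their algorithms are faster than ours.

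Several of our tools are borrowed. Guessing a residue so that averages become integral is due to Dadush, Eisenbrand and Rothvoss [9]. Dissociated sets and the covering argument in Lemma 2.6 come from additive combinatorics, in particular Chang's covering lemma (see [20]). Lemma 2.2 is ball growing [1], and Lemma 2.3 builds a barycentric spanner [2]. Reserving a few items to correct rounding errors is familiar from dense subset sum [11] and from the absorbing method [18].

**Organization** Section 2 presents the algorithm for $d$-dimensional knapsack. Section 3 extends it to bounded integer programs and gives applications. Section 4 lists open problems.

## 2 An Exact Algorithm for $d$-Dimensional Knapsack

Logarithms are to base 2. In this section, $s$ is the least power of two with
$$s\ge2^{20}\qquad\text{and}\qquad 2^s>(2s\Delta+1)^d .$$
Then $s=O(d\log(4d\Delta))$ and $d\log s\le s$. A computation is *fast* if it takes time $s^{O(s)}|I|^{O(1)}$. We fix the constants
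$$\ell=s+1,\qquad \beta=s^{-12},\qquad \theta_i=s^{-7-18i}\quad(0\le i\le\log s),\qquad \omega=\theta_0,\qquad \mu=\theta_{\log s}.$$
Note that $\log(1/\mu)+2\le s$.

For $m\ge 1$, a cube of side $2m\Delta$ in $\mathbb{R}^d$ contains at most $m^d2^s$ integer points. If $m\le s^6/\mu$, this is $s^{O(s)}$. So dynamic programs over such cubes are fast.

We use one external result. A mixed integer linear program with $k$ integer variables and a bounded feasible region can be solved deterministically in time $k^{O(k)}$ times a polynomial in its encoding length (Lenstra [16], Kannan [13]; see also [8]).

The algorithm only ever reports feasible solutions. For the analysis we therefore assume that the instance is feasible, and we fix an optimal solution $x^*$. To *guess* means to branch over all the listed possibilities. A vector indexed by a set of items is extended by zeros when necessary, $x_T$ is the restriction of $x$ to $T$, and $e_j$ is the $j$th unit vector.

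The algorithm runs in rounds, each with three steps.

1. GUESSING THE LABEL: Narrow down the label of $x^*$ to a set of small diameter.
2. IMPROVING SOLUTIONS: Round averages of fractional solutions for as long as this is possible.
3. FREEZING ITEMS: Use the obstruction to rounding to learn more about $x^*$.

### 2.1 Labeling Solutions

A *signed sum* of a set $T$ of items is a vector $A\varepsilon$ with $\varepsilon\in\{0,\pm1\}^T$. It is *nontrivial* if $\varepsilon\ne0$. Let $\langle T\rangle$ be the set of signed sums of $T$ with at most $s$ nonzero coefficients. Dynamic programming computes $\langle T\rangle$ fast, with a representation of each element. The set $T$ is *dissociated* if no nontrivial signed sum of it is zero.

**Claim 1** *Every dissociated set has fewer than $s$ items.*

**Proof.** A set of $s$ items has $2^s$ subsets but at most $(2s\Delta+1)^d$ subset sums. Two subsets therefore have the same sum, and their difference gives a nontrivial signed sum equal to zero. □

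The algorithm maintains a set $R$ of *live* items. The other items are *frozen*. A *short relation* is a vector $z\in\mathbb{Z}^R$ with $Az=0$ and $\|z\|_1\le s+1$. Let $V$ be the real span of the short relations, and write $y\equiv y'$ if $y-y'\in V$. This implies $Ay=Ay'$.

Choose greedily a maximal dissociated set $D\subseteq R$. For each $j\in R$, maximality gives a vector $c_j\in\{0,\pm1\}^D$ with $Ac_j=a_j$. Put $Cy=\sum_jy_jc_j$. Each $e_j-c_j$ is a short relation, so $Cy\equiv y$. Hence $V$ has codimension less than $s$ in $\mathbb{R}^R$.

We can compute fast an integer matrix $M$ with fewer than $s$ rows whose kernel is $V$. Start with the relations $e_j-c_j$. For each vector $f$ in a basis of their orthogonal complement, look for a short relation with $f\cdot z\neq0$, using a dynamic program over sums of at most $s+1$ vectors $\pm a_j$. Add any relation that is found, and repeat.

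**Definition 2.1** (Label) *The* label *of $y\in\mathbb{R}^R$ is $g_R(y)=A\lfloor Cy/\ell\rfloor\in\mathbb{Z}^d$, where the floor is taken in each coordinate.*

**Lemma 2.1** *Let $z\in\mathbb{Z}^R$ and $y\in\mathbb{R}^R$ satisfy $z\equiv y$. Then some $z'\in\mathbb{Z}^D$ satisfies $z'\equiv z$ and $\|z'\|_\infty\le\|y\|_1+s^2$.*

**Proof.** The vector $C(z-y)$ is a linear combination of vectors $C\varepsilon$, where $\varepsilon$ ranges over short relations. These vectors are integral, lie in $V$, are supported on $D$, and have entries of absolute value at most $s+1$. So $C(z-y)=\sum_i\alpha_ik_i$ for at most $s-1$ such vectors $k_i$. Take
$$z'=Cz-\sum_i\lfloor\alpha_i\rfloor k_i=Cy+\sum_i(\alpha_i-\lfloor\alpha_i\rfloor)k_i. \qquad\square$$

### 2.2 Guessing the Label

A *state* in round $t\ge0$ consists of the live set $R$, weights $W\in[\mu,1]^R$, a reference vector $\bar x\in\{0,1\}^n$, and a finite set $U\subseteq\mathbb{Z}^d$ of candidate labels. A large weight $W_j$ records that $x^*$ seldom differs from $\bar x$ on items like $j$.

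**Definition 2.2** (Correct State) *A state in round $t$ is* correct *if the following hold.*

- (C1) *$g_R(x^*_R)\in U$.*
- (C2) *$\sum_{j\in R:\,W_j>\mu}W_j\,|x_j^*-\bar x_j|\le2st$.*
- (C3) *$x^*$ and $\bar x$ differ on at most $ts^4/\mu$ frozen items.*

The initial state has all items live, all weights equal to $\mu$, and $\bar x=0$. Its set $U$ consists of the integer points $g$ with $\|g-b/\ell\|_\infty\le s\Delta$. This state is correct because $ACx^*=b$.

For $g\in\mathbb{Z}^d$ define
$$\|g\|_W=\min\Big\{\sum_{j\in R}W_j|z_j| : z\in\mathbb{Z}^R,\ Az=g\Big\},\qquad B_W(\rho)=\{g:\|g\|_W\le\rho\},$$
where the minimum of the empty set is $\infty$. This function is symmetric and satisfies the triangle inequality. Raising weights or removing live items can only shrink $B_W(\rho)$. For $\rho\le1$ the ball lies in a cube of side $2\Delta/\mu$, and a shortest path computation finds it fast.

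We will see that $t<s^2$ in every state. The *volume* of a state is the cardinality of the sumset $U+B$, where
$$B=B_W\big((s^2-t)\beta\big).$$
Let $P$ be the volume of the initial state. Then $P\le(2/\mu)^d2^s$, so $P=s^{O(s)}$ and $P\le2^{s^2}$. We will also see that the volume never increases.

**Lemma 2.2** *In a state of volume at most $P$, we can partition $U$ fast into cells $U_1,U_2,\dots$ with the following properties.*

- (a) *Each cell has a center $g^\circ$ such that $\|g-g^\circ\|_W\le s^{-6}$ for all $g$ in the cell.*
- (b) *$\sum_k|U_k+B|\le(1+1/s)\,|U+B|$.*

**Proof.** Let $\rho=(s^2-t)\beta\le s^{-10}$. Choose a point $g^\circ\in U$ that is not yet in a cell. Let $X_i$ be the set of such points within distance $2\rho i$ of $g^\circ$. Take the least $i\ge0$ with
$$|X_{i+1}+B|\le(1+1/s)\,|X_i+B|.$$
Since $(1+1/s)^{s^3}\ge2^{s^2}\ge P$, we have $i<s^3$. Make $X_{i+1}$ a cell, call $X_i+B$ its *core*, and repeat. The radius of the cell is at most $2\rho s^3\le s^{-6}$.

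Every point of a later cell is at distance more than $2\rho$ from $X_i$. The cores are therefore disjoint subsets of $U+B$, which gives (b). □

The algorithm guesses the cell that contains the label of $x^*_R$. In Section 2.3 we write $U$ for this cell.

### 2.3 Improving Solutions

We use the relaxation
$$Y_0=\{y\in[0,1]^R : Cy\text{ is integral and }g_R(y)\in U\}.$$
For $y\in Y_0$, write $Cy=\ell q+r$ with $q\in\mathbb{Z}^D$ and $r\in\{0,\dots,\ell-1\}^D$. The label of $y$ is $g=Aq$, and $Ay=\ell g+Ar$. So $Ay$ belongs to an explicit set $U^+$ of at most $|U|\ell^s$ integer vectors.

We keep a table indexed by $U^+$, which is empty at the start of the round. Entry $u$ stores the best vector $x\in\{0,1\}^R$ with $Ax=u$ found so far, and $L(u)$ denotes its profit. For an empty entry, $L(u)=-\|p\|_1-1$. The *surplus* of $y\in Y_0$ is $p\cdot y-L(Ay)$. Let $Y$ be the set of points of $Y_0$ with surplus at least 1.

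For fixed $g$ and $r$, membership in $Y$ is expressed by a mixed integer program whose only integer variables are the entries of $q$. We can therefore test fast whether $Y$ is empty, and maximize the surplus or any linear function over $Y$. We always return a vertex of the polytope obtained by fixing $q$ and $r$. The returned points thus have polynomial encoding length, whatever the objective.

#### 2.3.1 Measuring the Freedom of Items

Suppose that $Y\ne\emptyset$. Let $y^0\in Y$ have maximum surplus, and let $\hat x$ be a nearest $0/1$ vector to $y^0$. The *deviation* $\mathrm{dev}_j(y)=|y_j-\hat x_j|$ is an affine function on $[0,1]^R$. Call $j$ *mobile* if $\mathrm{dev}_j(y)>0$ for some $y\in Y$.

Put $v_j=(Me_j,\,p_j)$. Let $H$ be the span of the $v_j$ over the mobile items. Its dimension is at most $s$.

**Lemma 2.3** *We can compute fast points $y^1,\dots,y^s\in Y$ and a norm $N$ on $H$, whose unit ball $K$ is a polytope given by its vertices, such that the following hold.*

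- (a) *$\sum_{j\text{ mobile}}N(v_j)\,\mathrm{dev}_j(y)\le2s$ for every $y\in Y$.*
- (b) *$K\subseteq\{\sum_j\delta_jv_j : |\delta_j|\le\max_{0\le i\le s}\mathrm{dev}_j(y^i)\text{ for all }j\}$.*

**Proof.** We maintain a basis of $H$. Its $i$th vector has the form $\sum_j\sigma_j\,\mathrm{dev}_j(y^i)\,v_j$, with $\sigma_j\in\{0,\pm1\}$ and $y^i\in Y$. The first basis is obtained from a linearly independent spanning set of mobile items, with one nonzero $\sigma_j$ per vector. Let $N$ be the $\ell_1$ norm of the coordinates in the current basis. Then (b) holds, because $K$ is the convex hull of the basis vectors and their negatives.

One optimization over $Y$ tests (a). Suppose that $y$ violates it. Then some coordinate $i$ has $\sum_j\mathrm{dev}_j(y)\,|v_j(i)|>2$, where $v_j(i)$ is the $i$th coordinate of $v_j$ in the basis. Replace the $i$th basis vector by
$$\sum_{j\text{ mobile}}\mathrm{sign}(v_j(i))\,\mathrm{dev}_j(y)\,v_j$$
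and set $y^i=y$. This more than doubles the volume spanned by the basis. All the vectors involved have polynomial encoding length, so there are polynomially many replacements. At the end, set any unused $y^i$ equal to $y^0$. □

Define the *proposed* weights and reference vector as follows. For a mobile item, let $W'_j=\max\{W_j,\min\{1,N(v_j)\}\}$. For any other live item, let $W'_j=1$. Set $\bar x'_j=\hat x_j$ if $W'_j>W_j$, and $\bar x'_j=\bar x_j$ for all other items.

**Claim 2** *If $W'_j<1$, then $v_j\in H$ and $N(v_j)\le W'_j$. If (C2) holds in round $t$ and $x^*_R\in Y$, then (C2) holds for $W'$, $\bar x'$ and $t+1$.*

**Proof.** The first statement is immediate. For the second, the items whose weight has risen contribute at most $2s$, by Lemma 2.3(a). The other terms are unchanged. □

#### 2.3.2 Testing for Absorption

Write $R_\theta=\{j\in R:W_j\le\theta\}$ and $R'_\theta=\{j\in R:W'_j\le\theta\}$. We run two tests.

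**Test 1.** Check that $a_j\in\langle R'_\theta\rangle$ for every power of two $\theta\in[\mu,\omega]$ and every $j\in R_\theta$.

**Test 2.** A *switch* for $k\in D$ and $\sigma\in\{\pm1\}$ is a vector $\varepsilon\in\{0,\pm1\}^{R'_\omega}$ with at most $s$ nonzero entries and $A\varepsilon=\sigma a_k$. Choose $2s^2$ switches for each pair $(k,\sigma)$, one at a time, so that all supports are disjoint. Let $G$ be the union of the supports chosen so far. The test fails if the next switch does not exist, that is, if $a_k\notin\langle R'_\omega\setminus G\rangle$.

Whether or not Test 2 passes, $|G|\le4s^4$, and hence $|G|\,\omega\le4s^{-3}$.

A switch is *off* when the items with $\varepsilon_j=-1$ are selected and those with $\varepsilon_j=1$ are not. Turning it on adds $\varepsilon$ to the solution. Note that $\varepsilon\equiv\sigma e_k$.

#### 2.3.3 Rounding an Average

**Lemma 2.4** *If both tests pass, we can compute fast $x^0,\dots,x^s\in\{0,1\}^R$ such that $Ax^i=Ay^i$ for all $i$ and $\sum_ip\cdot x^i\ge\sum_ip\cdot y^i$.*

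**Proof.** Let $\bar y$ be the average of the $\ell$ points $y^0,\dots,y^s$. We first find integral targets close to $\bar y$. We then reach each target fractionally, and finally round.

*Integral targets.* Write $Cy^i=\ell q^i+r^i$ as above. By Lemma 2.2(a), we can find $\zeta^i\in\mathbb{Z}^R$ with $A\zeta^i=Aq^i-g^\circ$ and $\sum_jW_j|\zeta^i_j|\le s^{-6}$. Put
$$z^i=r^i+\ell\zeta^i+\sum_{k=0}^s(q^k-\zeta^k).$$
Then $z^i$ is integral and $Az^i=Ar^i+\ell Aq^i=Ay^i$. The average of the $z^i$ is $C\bar y\equiv\bar y$. If $\bar r$ is the average of the $r^i$, then
$$z^i-C\bar y=(r^i-\bar r)+\ell\zeta^i-\sum_k\zeta^k. \tag{1}$$

For $y\in\mathbb{R}^R$, let $\nu(y)$ be the least value of $N(v)$ over those $v\in H$ whose first component is $My$, or $\infty$ if there is none. The function $\nu$ is subadditive, absolutely homogeneous and invariant under $\equiv$. By Claim 2, $\nu(e_j)\le W'_j$ whenever $W'_j<1$.

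Test 2 gives $\nu(e_k)\le s\omega$ for $k\in D$. Hence $\nu(e_j)\le s^2\omega$ for all $j\in R$. If $W_j\le\omega$, then Test 1, applied to the least power of two $\theta\ge W_j$, gives $\nu(e_j)\le2sW_j$. So $\nu(e_j)\le s^2W_j$ for every $j\in R$, and (1) yields
$$\nu(z^i-\bar y)\le s\ell\cdot s\omega+2\ell s^2\cdot s^{-6}\le4s^{-3}. \tag{2}$$

*Reduced profits.* Let $\Gamma=\max\{\pi:(0,\pi)\in K\}\ge0$. By linear programming duality and the symmetry of $K$, we can compute $\lambda$ such that
$$|\pi-\lambda\cdot c|\le\Gamma\,N(c,\pi)\qquad\text{for all }(c,\pi)\in H. \tag{3}$$
Put $\hat p=p-M^{\mathsf T}\lambda$. Then $|\hat p_j|\le\Gamma\omega$ for $j\in G$, so
$$\sum_{j\in G}|\hat p_j|\le4s^{-3}\Gamma. \tag{4}$$

*A fractional solution.* Let $m_j=\max_i\mathrm{dev}_j(y^i)/(2\ell)$. We claim that $\bar y_j\pm m_j\in[0,1]$. If $\hat x_j=0$, then $\bar y_j\ge2m_j$. Also $y^0_j\le1/2$, so $1-\bar y_j\ge1/(2\ell)\ge m_j$. The case $\hat x_j=1$ is symmetric.

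For $T\subseteq R$, let $Z_T=\{\sum_{j\in T}\delta_jv_j:|\delta_j|\le m_j\}\subseteq H$. Lemma 2.3(b) gives $K/(2\ell)\subseteq Z_{R\setminus G}+Z_G$. We also have $Z_G\subseteq|G|\omega K\subseteq K/(4\ell)$. Comparing support functions gives
$$K/(4\ell)\subseteq Z_{R\setminus G}. \tag{5}$$

Let $o\in\{0,1\}^G$ be the position in which all switches are off, and put $f=o-\bar y_G$. Then $\nu(f)\le4s^{-3}$. Fix $i$. By (2), some $v\in H$ has first component $M(z^i-\bar y-f)$ and satisfies $N(v)\le8s^{-3}$. The vector $v+(0,\Gamma)/(8\ell)$ has norm at most $1/(4\ell)$. By (5), it equals $\sum_j\delta_jv_j$ for some $\delta$ that is supported outside $G$ and has $|\delta_j|\le m_j$.

The point $y=\bar y+f+\delta$ therefore belongs to the polytope
$$Q_i=\{y\in[0,1]^R : y_G=o,\ My=Mz^i\}.$$
By (3) and (4),
$$\hat p\cdot y\ \ge\ \hat p\cdot\bar y+\Gamma\Big(\frac1{8\ell}-12s^{-3}\Big)\ \ge\ \hat p\cdot\bar y+4s^{-3}\Gamma. \tag{6}$$

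*Rounding.* Compute a vertex $y$ of $Q_i$ that maximizes $\hat p\cdot y$. It satisfies (6) and has fewer than $s$ fractional coordinates. Round each of these in the direction that does not lower $\hat p\cdot y$, and call the result $x$. All switches are off in $x$.

We have $z^i-x\equiv y-x$ and $\|y-x\|_1\le s$. By Lemma 2.1, some $z'\in\mathbb{Z}^D$ satisfies $z'\equiv z^i-x$ and $\|z'\|_\infty\le2s^2$. Enumeration finds it fast. For each $k\in D$, turn on $|z'_k|$ of the switches for $(k,\mathrm{sign}(z'_k))$. The result is a $0/1$ vector $x^i\equiv z^i$, so $Ax^i=Ay^i$. By (4) and (6), $\hat p\cdot x^i\ge\hat p\cdot\bar y$.

Finally, the average of the vectors $Mx^i=Mz^i$ is $M\bar y$. The average of $p\cdot x^i=\hat p\cdot x^i+\lambda\cdot Mx^i$ is therefore at least $\hat p\cdot\bar y+\lambda\cdot M\bar y=p\cdot\bar y$. □

#### 2.3.4 Filling the Table

The *improvement loop* repeats the following steps. If $Y$ is empty, it stops. Otherwise it applies Lemma 2.3 and runs the two tests, and it stops if either test fails. If both pass, it updates the table with the solutions of Lemma 2.4 and discards the proposed weights and reference vector.

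**Lemma 2.5** *The improvement loop is fast.*

**Proof.** Let the *gap* of $u\in U^+$ be the largest surplus of a point $y\in Y_0$ with $Ay=u$, or zero if no such point has positive surplus. Gaps never increase. Their sum $S$ is initially at most $|U^+|(2\|p\|_1+1)$, and it is at least 1 while $Y\ne\emptyset$.

In an iteration, $y^0$ has surplus at least $S/|U^+|$, and every $y^i$ has positive surplus. By Lemma 2.4, some $x^i$ raises $L(Ay^i)$ by at least $S/(\ell|U^+|)$. Either a positive gap becomes zero, or $S$ shrinks by a factor $1-1/(\ell|U^+|)$. The first event occurs at most $|U^+|$ times. The second occurs $O\big(\ell|U^+|\log(|U^+|(\|p\|_1+2))\big)$ times. □

When the loop stops, we *complete* every stored solution. For an entry $u$, we find the most profitable selection of frozen items that has total size $b-u$ and differs from $\bar x$ in at most $s^6/\mu$ places. A dynamic program over the frozen items does this fast, by tracking the number of changes and their total size. We record each feasible solution obtained in this way.

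**Claim 3** *Suppose that the state is correct and that the chosen cell contains $g_R(x^*_R)$. When the loop stops, either $x^*_R\in Y$ or an optimal solution is recorded.*

**Proof.** We have $x_R^*\in Y_0$. If $x_R^*\notin Y$, then $L(Ax^*_R)\ge p\cdot x^*_R$, since both sides are integers. So the entry $Ax_R^*$ stores a solution at least as good as $x^*_R$. By (C3), the frozen part of $x^*$ is one of the completions considered for that entry. □

### 2.4 Freezing Items

Suppose that Test 2 fails. We now freeze a set of items and guess how this changes the label. The number of guesses depends only on how many dimensions are removed.

**Lemma 2.6** *If Test 2 fails, we can compute fast a set $\tilde R\subseteq R$, a nonempty set $E\subseteq R\setminus\tilde R$, and a list of at most $s^{36|E|}$ vectors in $\mathbb{Z}^d$, called* shifts*, with the following properties.*

- (a) *No nontrivial signed sum of $E$ lies in $\langle\tilde R\rangle$.*
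- (b) *Suppose that (C2) holds for $W'$, $\bar x'$ and $t+1\le s^2$. Then $x^*$ and $\bar x'$ differ on at most $s^4/\mu$ items of $R\setminus\tilde R$, and some shift $h$ satisfies*
$$g_{\tilde R}(x^*_{\tilde R})\in g_R(x^*_R)+h+B_{W'}(\beta).$$

*The ball in (b) is formed from all the items of $R$.*

**Proof.** *Choosing the scale.* For $0\le i\le\log s$, put $T_i=R'_{\theta_i}\setminus G$. Build a set $E_i$ by scanning $R$ in nondecreasing order of $W'$. Add an item whenever the enlarged set still has no nontrivial signed sum in $\langle T_i\rangle$.

Each $E_i$ is dissociated and disjoint from $T_i$. By construction, for every $j\in R$,
$$a_j\ \in\ \big(\text{a signed sum of }\{k\in E_i:W'_k\le W'_j\}\big)+\langle T_i\rangle. \tag{7}$$
Since Test 2 failed, some $a_k$ lies outside $\langle T_0\rangle$. Hence every $E_i$ is nonempty. By Claim 1, $|E_i|<s$ for all $i$, so some $i<\log s$ satisfies $|E_{i+1}|\le2|E_i|$. Fix this $i$, and set $\tilde R=T_i$ and $E=E_i$. Property (a) holds.

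*The change of label.* Assume the hypothesis of (b). Let $J=R\setminus\tilde R$, and let $F$ be the set of items of $J$ on which $x^*$ and $\bar x'$ differ. Every item of $J$ either belongs to $G$ or has weight greater than $\theta_i>\mu$. So (C2) gives
$$\sum_{j\in F}W'_j\le2s^3+1,\qquad |F|\le2s^3/\theta_i+4s^4. \tag{8}$$
In particular, $|F|\le s^4/\mu$.

Let $\tilde C$ be the map of Section 2.1 for the live set $\tilde R$. Put
$$q=\lfloor Cx_R^*/\ell\rfloor,\qquad \bar q=\lfloor C\bar x'_J/\ell\rfloor,\qquad \tilde q=\lfloor\tilde Cx^*_{\tilde R}/\ell\rfloor.$$
The algorithm knows $\bar q$. Every short relation on $\tilde R$ is also a short relation on $R$. Hence, modulo the space $V$ of $R$,
$$\tilde q-q+\bar q\ \equiv\ (\bar x'-x^*)_J/\ell+e\qquad\text{for some $e$ with }\|e\|_1\le3s.$$

The polytope $\{y\in[-1,1]^F:y\equiv(\bar x'-x^*)_J/\ell\}$ is nonempty. A vertex of it has fewer than $s$ fractional coordinates. Round them to zero, and call the result $z^0\in\{0,\pm1\}^F$.

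The integer vector $\tilde q-q+\bar q-z^0$ is now equivalent to a vector of $\ell_1$ norm at most $4s$. By Lemma 2.1, it is equivalent to some $z'\in\mathbb{Z}^D$ with $\|z'\|_1\le2s^3$. Put $z=z^0+z'$. Then
$$g_{\tilde R}(x^*_{\tilde R})=g_R(x^*_R)-A\bar q+Az. \tag{9}$$
Since all weights are at most 1, (8) gives
$$\sum_jW'_j|z_j|\le s^4,\qquad\|z\|_1\le s^4/\theta_i. \tag{10}$$

*Guessing the change.* Expand each term of $Az$ by (7), using level $i+1$. This gives
$$Az=\sum_{k\in E_{i+1}}\alpha_ka_k+v$$
with integers $\alpha_k$. Only items $j$ with $W'_j\ge W'_k$ contribute to $\alpha_k$, so (10) gives $|\alpha_k|\le s^4/W'_k$. The remainder satisfies
$$\|v\|_{W'}\le s\,\theta_{i+1}\|z\|_1\le s^{-13}\le\beta/2.$$

Round $\alpha_k$ towards zero to a multiple $\alpha'_k$ of $\lceil\beta/(2sW'_k)\rceil$. Then $W'_k|\alpha_k-\alpha'_k|\le\beta/(2s)$, and so
$$Az\in\sum_k\alpha'_ka_k+B_{W'}(\beta).$$
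Each $\alpha'_k$ has at most $4s^5/\beta+1\le s^{18}$ possible values. The shifts are the vectors $\sum_k\alpha'_ka_k-A\bar q$, taken over all these values. There are at most $s^{18|E_{i+1}|}\le s^{36|E|}$ of them, and (9) gives (b). □

### 2.5 The Complete Algorithm

Starting from the initial state, we process each state as follows. Partition $U$ by Lemma 2.2. For each cell $U_k$, run the improvement loop and complete the stored solutions. Then create successors in round $t+1$ according to how the loop stopped.

1. If $Y$ is empty, the cell has no successor.
2. If Test 1 failed and Test 2 passed, its successor is $(R,\,W',\,\bar x',\,U_k)$.
3. If Test 2 failed, apply Lemma 2.6. For each shift $h$, create the successor $(\tilde R,\ W'_{\tilde R},\ \bar x',\ U_k+h+B_{W'}(\beta))$.

The output is the best solution recorded.

**Lemma 2.7** *Along any branch, the sets $E$ from case 3 have fewer than $s$ items in total, and every state has $t<s^2$.*

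**Proof.** The sets $E$ along a branch are disjoint, since the items of each are frozen before the next is chosen. Suppose that their union has at least $s$ items. By Claim 1, a nontrivial signed sum of $s$ of these items is zero. Consider the earliest set $E$ with a nonzero coefficient. The later items belong to the corresponding $\tilde R$. So a nontrivial signed sum of $E$ lies in $\langle\tilde R\rangle$, contrary to Lemma 2.6(a). In particular, case 3 occurs fewer than $s$ times.

Now fix a power of two $\theta$. The set $R_\theta$ only shrinks along the branch. Each occurrence of case 2 with threshold $\theta$ exhibits an item $j\in R_\theta$ with $a_j\notin\langle R'_\theta\rangle$. This item leaves $R_\theta$, and all the later exhibited items belong to $R'_\theta$. The same argument shows that there are fewer than $s$ such items.

There are at most $\log(1/\mu)$ thresholds. Hence $t\le s(\log(1/\mu)+1)<s^2$. □

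**Lemma 2.8** *Every state has volume at most $P$, and there are $s^{O(s)}$ states.*

**Proof.** Consider a state in round $t$, with ball $B$, and a successor that comes from the cell $U_k$. Weights only rise and the live set only shrinks. Moreover, the radius used to define the volume drops by $\beta$, which pays for the ball added in case 3. So the successor has volume at most $|U_k+B|$. This proves the first statement.

For a state in round $t$, let $\kappa$ be the total size of the sets $E$ on the branch leading to it. Define
$$\Psi=(\text{volume})\cdot(1+1/s)^{s^2-t}\cdot s^{36(s-\kappa)}.$$
By Lemma 2.7, $\Psi\ge1$. The successors of a cell $U_k$ have total $\Psi$ at most
$$|U_k+B|\cdot(1+1/s)^{s^2-t-1}\cdot s^{36(s-\kappa)},$$
because there are at most $s^{36|E|}$ shifts in case 3. By Lemma 2.2(b), the sum of $\Psi$ over all successors of a state is at most the state's own $\Psi$.

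Each round therefore has at most $P\cdot3^s\cdot s^{36s}=s^{O(s)}$ states, and there are at most $s^2$ rounds. □

**Theorem 1** *The $d$-dimensional knapsack problem with size entries in $[-\Delta,\Delta]$ can be solved deterministically in time $s^{O(s)}|I|^{O(1)}$, where $s=d\log(4d\Delta)$.*

**Proof.** A state has at most $P$ cells, and each cell is processed fast. Numbers keep polynomial encoding length, because new weights are computed from the vertices in Lemma 2.3, and labels change only by shifts and small balls. Lemma 2.8 therefore gives the running time.

The initial state is correct. Take any correct state, and the cell that contains $g_R(x^*_R)$. By Claim 3, either an optimal solution is recorded or the loop stops with $x^*_R\in Y$. In the latter case $Y$ is nonempty, so case 2 or case 3 applies.

By Claim 2, every successor of this cell satisfies (C2). In case 2, conditions (C1) and (C3) carry over. In case 3, Lemma 2.6(b) gives (C3) for all successors and (C1) for at least one. So some successor is correct. Every branch is finite by Lemma 2.7, and hence an optimal solution is eventually recorded. □

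## 3 Bounded Integer Programming and Applications

### 3.1 Arbitrary Bounds on the Variables

We need the following proximity theorem.

**Proposition 1 (Eisenbrand and Weismantel [10])** *Suppose that the program $\max\{p\cdot x:Ax=b,\ l\le x\le u,\ x\in\mathbb{Z}^n\}$ is feasible, where $A$ has $d$ rows and integer entries in $[-\Delta,\Delta]$. Then every optimal vertex of its linear relaxation is within $\ell_1$ distance $d(2d\Delta+1)^d$ of an optimal integer solution.*

**Theorem 2** *Bounded integer programs with $d$ constraints and matrix entries in $[-\Delta,\Delta]$ can be solved deterministically in time $s^{O(s)}|I|^{O(1)}$, where $s=d\log(4d\Delta)$.*

**Proof.** Turn each inequality into an equation by adding a slack variable. The bounds on $x$ give finite bounds for the slack. Solve the linear relaxation, and report infeasibility if it has no solution. Otherwise, Proposition 1 confines each variable to an interval of $2^{O(s)}$ integers. Write the variable as the lower end of this interval plus a sum of $0/1$ variables, each with the same column and profit. The resulting instance has length $2^{O(s)}|I|^{O(1)}$, and Theorem 1 applies. □

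### 3.2 Problems with a Small Universe

The problems below are among those shown in [19] to share the quadratic barrier. For closest string on $d$ strings, the previous dependence was $d^{O(d^2)}$ [14], or $2^{O(d^2)}$ for a binary alphabet [19].

**Proposition 2** *Each of the following can be solved in time $2^{O(d\log^2 d)}|I|^{O(1)}$.*

- *Closest string for $d$ binary strings.*
- *Weighted set multi-cover and set multi-packing on a universe of $d$ elements, where each set may be chosen at most once.*
- *Finding a two-coloring of minimum discrepancy for a system of $d$ sets.*

**Proof.** For closest string, use a $0/1$ variable for each position. The Hamming distance to an input string is an affine function of these variables with coefficients $\pm1$. Each candidate radius thus gives $d$ inequalities.

For multi-cover and multi-packing, use a $0/1$ variable for each set and an inequality for each element. For discrepancy, use a $0/1$ variable for each point and, for each candidate bound, two inequalities per set. In each case there are at most $2d$ constraints and $\Delta=1$, so Theorem 2 applies. □

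### 3.3 Multiple Knapsack with Bundles

In the *bundled* multiple knapsack problem [7], items come in bundles. The profit of a bundle is collected only if all its items are packed, possibly in different bins. Bundles of one item give the ordinary multiple knapsack problem.

**Proposition 3** *Suppose that there are at most $d$ distinct item sizes and at most $d$ distinct bin capacities. Suppose also that no bundle contains, and no bin can hold, more than $\Delta$ items of any one size. Then the bundled multiple knapsack problem can be solved exactly in time $s^{O(s)}|I|^{O(1)}$, where $s=d\log(4d\Delta)$.*

**Proof.** Use a $0/1$ variable for each bundle. For each capacity and each vector of item counts that fits in it, use an integer variable for the number of bins packed in that way. There are at most $d(\Delta+1)^d=2^{O(s)}$ such variables, each bounded by the number of bins.

For each size, require that the chosen bins provide at least as many places as the chosen bundles need. For each capacity, require that no more bins are used than are available. There are at most $2d$ constraints, with entries in $[-\Delta,\Delta]$. Apply Theorem 2. □

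With logarithmically many sizes and capacities, and polylogarithmic $\Delta$, this running time is $|I|^{O((\log\log|I|)^2)}$.

## 4 Conclusions

For small matrix entries, upper bounds on the variables cost at most one logarithmic factor in the exponent. It remains open whether $(d\Delta)^{O(d)}$ can be achieved, which would match the unbounded case. In our algorithm the extra factor comes from enumerations and mixed integer programs in about $d\log d$ dimensions, and from the $O(\log d)$ scales used in Lemma 2.6.

A second problem is the multiple-choice version, in which one vector is selected from each of many sets. Our proof uses the fact that frozen and live items can be chosen independently. This fails when a set contains both frozen and live options. The multiple-choice version would cover bins with arbitrarily many distinct capacities. The question of Chekuri and Khanna [3] asks for more still, namely a running time of $2^{O(d)}|I|^{O(1)}$ when each bin holds a bounded number of items.
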